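\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Convergence Proof for Stochastic Particle-Based
Variational Bayesian Inference via Summable Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

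\begin{abstract}
Stochastic particle-based variational Bayesian inference (SPVBI) was
introduced by Hu, Liu, Wan, Han and Zhao for multiband WiFi sensing.
Their main theorem states that, almost surely, all limit points of the
algorithm are stationary. Its proof imports a gradient-tracking lemma,
the Arzel\`a--Ascoli theorem and the convergence analysis of stochastic
successive convex approximation. We give a self-contained proof in two
steps. First, one telescoping inequality shows that the squared search
directions and gradient errors have a finite weighted sum. Second, the
terms of this sum dominate the increments of the squared stationarity
gap, which therefore converges, and can only converge to zero. No
martingale convergence theorem, limiting surrogate or level-crossing
argument is used. The step sizes of the iterates must have a divergent
sum. This standard condition holds for the schedules of the original
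paper but is missing from its printed assumption, and we show that the
theorem is false without it.
\end{abstract}

\begin{IEEEkeywords}
Variational Bayesian inference, stochastic successive convex
approximation, gradient averaging, almost sure convergence.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{anging} from WiFi measurements in several separated
bands leads to a posterior distribution with many modes. Hu \emph{et al.}
\cite{SPVBI} approximate it by a product of discrete distributions and
optimize the positions and weights of the particles. Their SPVBI
algorithm is a block version of stochastic successive convex
approximation (SSCA), and their main theoretical result
\cite[Theorem 3]{SPVBI} is that its limit points are almost surely
stationary.

Any proof of this result meets three obstacles. The samples come from a
distribution that moves with the iterate, even within one sweep over the
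blocks. The search direction uses an average of old gradients, so it
need not be a descent direction. Finally, a descent estimate by itself
produces only \emph{one} stationary limit point, whereas the theorem
concerns \emph{all} of them.

Earlier analyses of such recursions follow three routes, listed in
Table~\ref{tab:routes}. The first, taken in \cite{Yang,SSCA,SPVBI},
begins by proving that the averaged gradient is asymptotically exact,
using a lemma that goes back to Ruszczy\'nski \cite{Rus80}. The second
passes to continuous time \cite{Rus20}. The third, which is closest to
ours, uses a potential function. Ghadimi, Ruszczy\'nski and Wang
\cite{NASA} bound a weighted sum of squared directions and gradient
errors for proportional step sizes, with a potential containing the
optimal value of the surrogate problem. The simpler potential
``objective plus squared gradient error'' is used for complexity bounds
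in \cite{STORM,Idrees}. Wang, Ye and Na \cite{WYN} combine it with the
Robbins--Siegmund theorem for an unconstrained, strongly convex problem
with two time scales. In nonconvex problems, the step from a weighted
sum to a full limit is usually made by studying crossings between two
levels \cite{BT,LM}.

\begin{table*}[t]
\caption{Routes to Stationarity for Methods With Averaged Gradients}
\label{tab:routes}
\centering
\begin{tabular}{|m{2.3cm}|m{5.2cm}|m{2.1cm}|m{5.8cm}|}
\hline
Route & Idea & References & Tools for an almost sure limit\\
\hline\hline
Tracking first & Show that the gradient error vanishes, then imitate the
deterministic analysis & \cite{SPVBI,Yang,SSCA} & Tracking lemma;
separate lower-limit and upper-limit arguments\\
\hline
Continuous time & Compare the iterates with a differential inclusion &
\cite{Rus20} & Limit trajectories and a Lyapunov analysis of them\\
\hline
Potential function & Control the objective and the gradient error
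together & \cite{NASA,STORM,Idrees,WYN} & Robbins--Siegmund theorem, or a
crossing argument as in \cite{BT,LM}\\
\hline\hline
This paper & Use a potential to bound the total variation of the squared
gap & & A nonnegative random variable with finite mean is finite almost
surely\\
\hline
\end{tabular}
\end{table*}

We take the third route and shorten it. The paper makes the following
contributions.
\begin{itemize}
\item \textbf{One estimate for the stochastic part:} The block order, the
moving distribution and the reuse of a mini-batch together cause a bias
no larger than a constant times the step size. The known potential
absorbs this bias, and we never need to prove that the gradient error
tends to zero.
\item \textbf{All limit points at once:} The same estimate shows that the
squared stationarity gap has absolutely summable increments. Examining
the increments of a squared gradient norm is an idea of Bottou
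\cite{Bottou}; see also \cite[Corollary 4.12]{BCN}. Those arguments treat
unconstrained stochastic gradient descent, take expectations of the
increments and assume extra smoothness. Here the argument works path by
path, for a gap that is only Lipschitz.
\item \textbf{The step-size hypothesis:} We show that the printed
assumption of \cite{SPVBI} must be completed by the usual divergence
condition. With it, we prove the theorem for the unmodified algorithm,
every mini-batch size and all positive surrogate coefficients.
\end{itemize}

Section II recalls the problem. Section III describes the algorithm and
states the results. Section IV examines the step-size condition and
compares the proofs, and Section V concludes. All proofs are given in
full in the Appendix.

Notations: $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean
inner product and norm. We write $\cO(a_t)$ for a scalar or vector whose
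norm is at most $Ca_t$, where the constant $C$ depends neither on the
iteration $t$ nor on the sample path.

\section{System Model and Problem Formulation}

\subsection{System Model}

The measurements $r_m^{(n)}$, indexed by band $m$ and subcarrier $n$, are
fixed throughout. The vector $\bLam=(\Lambda_1,\dots,\Lambda_J)$ collects
the unknown amplitudes $\alpha_k'$, delays $\tau_k$, phases
$\beta_k',\phi_m'$ and timing errors $\delta_m$. Up to a constant, the
log-likelihood of the refined model in \cite{SPVBI} is
\begin{align*}
h(\bLam)&=-\frac{1}{2\eta_w^2}\sum_{m,n}
\Big|r_m^{(n)}-\sum_k\alpha_k'e^{\mathrm{i}\theta_{k,m,n}}\Big|^2,\\
\theta_{k,m,n}&=\beta_k'+\phi_m'
-2\pi\big[f_{c,m}'\tau_k+nf_{s,m}(\tau_k+\delta_m)\big],
\end{align*}
with known frequencies $f_{c,m}',f_{s,m}$ and noise level $\eta_w$. A
coarse estimate confines $\Lambda_j$ to a compact interval $I_j$, on which
its prior is uniform or Gaussian. Let $h_j$ be the log-prior on $I_j$. We
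use only one property of this model: $h$ and the $h_j$ extend to twice
continuously differentiable functions on neighborhoods of $\prod_jI_j$
and $I_j$, respectively.

\subsection{Problem Formulation}

Variable $j$ has $N_p$ particles, with positions $\bx_j\in I_j^{N_p}$ and
weights
\[
\by_j\in\mathcal{Y}=\Big\{\by:\ \sum_{p=1}^{N_p}y_p=1,\
\epsilon\le y_p\le1\Big\},
\]
where $\epsilon>0$. Put $\bz_j=(\bx_j,\by_j)$ and
$\bz=(\bz_1,\dots,\bz_J)$. The feasible set
$\cZ=\prod_j(I_j^{N_p}\times\mathcal{Y})$ is a compact convex polytope.
Written as a finite sum, as it is in the block objectives and gradients
of \cite{SPVBI}, the variational problem is
$\mathcal{P}:\min_{\bz\in\cZ}L(\bz)$, where
\begin{align*}
L(\bz)={}&\sum_{j,p}y_{j,p}\big[\ln y_{j,p}-h_j(x_{j,p})\big]\\
&-\sum_{p_1,\dots,p_J}\Big(\prod_jy_{j,p_j}\Big)
h(x_{1,p_1},\dots,x_{J,p_J}).
\end{align*}

A point $\bz\in\cZ$ is \emph{stationary} if it solves the linear program
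$\min_{\bw\in\cZ}\langle\nabla L(\bz),\bw\rangle$. By linear programming
duality, this is equivalent to the Karush--Kuhn--Tucker conditions of
$\mathcal{P}$, the form used in \cite{SPVBI}. It is also equivalent to
the vanishing of the Frank--Wolfe gap (see, e.g., \cite{LJ})
\begin{equation}
\Phi(\bz)=\max_{\bw\in\cZ}\langle\nabla L(\bz),\bz-\bw\rangle\ge0.
\label{eq:gap}
\end{equation}

Let $\bLam_{\sim j}=(\Lambda_i)_{i\ne j}$, and let $q_{\sim j}(\bz)$ be
the product distribution in which $\Lambda_i$ is drawn from the positions
$\bx_i$ with probabilities $\by_i$. The sample objective for variable $j$
is
\begin{align*}
g_j(\bz_j;\bLam_{\sim j})=\sum_py_{j,p}\big[&\ln y_{j,p}-h_j(x_{j,p})\\
&-h(\bLam_{\sim j},x_{j,p})\big],
\end{align*}
where $x_{j,p}$ occupies the $j$-th argument of $h$. Its mean under
$q_{\sim j}(\bz)$ differs from $L(\bz)$ by terms free of $\bz_j$, and
$q_{\sim j}(\bz)$ is itself free of $\bz_j$. Differentiating a finite sum
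gives
\begin{equation}
\nabla_{\bz_j}L(\bz)=\E_{q_{\sim j}(\bz)}
\big[\nabla_{\bz_j}g_j(\bz_j;\bLam_{\sim j})\big].
\label{eq:mean}
\end{equation}

All weights are at least $\epsilon$, and the domains are compact and
convex. Hence $\nabla L$ and $\nabla_{\bz_j}g_j$ are bounded and Lipschitz
on the feasible sets, the latter uniformly in
$\bLam_{\sim j}\in\prod_{i\ne j}I_i$. Let $\ell$ be a Lipschitz constant
of $\nabla L$, and $D$ the diameter of $\cZ$. Every function of $\bz$
under the maximum in \eqref{eq:gap} is Lipschitz with constant
$\ell D+\max_{\cZ}\|\nabla L\|$, and therefore so is $\Phi$.

\section{Stochastic Particle-Based Variational Bayesian Inference}

\subsection{The SPVBI Algorithm}

Fix a mini-batch size $B\ge1$, deterministic step sizes $\rho_t>0$ and
$\gamma_t\in(0,1]$, and a coefficient $\Gamma_{\bu}>0$ for each block
$\bu\in\{\bx_1,\by_1,\dots,\bx_J,\by_J\}$. Iteration $t=0,1,\dots$ visits
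the blocks in this order and sets
\begin{align*}
\bff_{\bu}^t&=(1-\rho_t)\bff_{\bu}^{t-1}+\rho_t\bG_{\bu}^t,
\qquad\bff_{\bu}^{-1}=\mathbf{0},\\
\bar{\bu}^t&=\arg\min_{\bu}\ \langle\bff_{\bu}^t,\bu-\bu^t\rangle
+\Gamma_{\bu}\|\bu-\bu^t\|^2,\\
\bu^{t+1}&=(1-\gamma_t)\bu^t+\gamma_t\bar{\bu}^t,
\end{align*}
where the minimum is over the feasible set of the block. The sample
gradients $\bG_{\bu}^t$ are obtained as follows. When variable $j$ is
reached, the current point is
\[
\bz^{t,j}=(\bz_1^{t+1},\dots,\bz_{j-1}^{t+1},\bz_j^t,\dots,\bz_J^t).
\]
The algorithm draws new samples
$\bLam_{\sim j}^{1},\dots,\bLam_{\sim j}^{B}$ from
$q_{\sim j}(\bz^{t,j})$ and uses them for both blocks:
\begin{align}
\bG_{\bx_j}^t&=\frac1B\sum_{b=1}^B
\nabla_{\bx_j}g_j(\bx_j^t,\by_j^t;\bLam_{\sim j}^b),\label{eq:Gx}\\
\bG_{\by_j}^t&=\frac1B\sum_{b=1}^B
\nabla_{\by_j}g_j(\bx_j^{t+1},\by_j^t;\bLam_{\sim j}^b).\label{eq:Gy}
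\end{align}

Stack the blocks into $\bff^t$, $\bG^t$ and $\bar{\bz}^t$, and put
$\bd^t=\bar{\bz}^t-\bz^t$. A full sweep then reads
\begin{equation}
\bff^t=\bff^{t-1}+\rho_t(\bG^t-\bff^{t-1}),\quad
\bz^{t+1}=\bz^t+\gamma_t\bd^t.
\label{eq:rec}
\end{equation}
Let $\bGam$ be the diagonal matrix with entries $\Gamma_{\bu}$ on block
$\bu$, and let $\mu=\min_{\bu}\Gamma_{\bu}$. Adding the first-order
optimality conditions of the $2J$ surrogate problems gives
\begin{equation}
\langle\bff^t+2\bGam\bd^t,\ \bw-\bz^t-\bd^t\rangle\ge0,
\quad\forall\bw\in\cZ.
\label{eq:vi}
\end{equation}

\begin{assumption}[Step sizes]\label{asm}\leavevmode
\begin{enumerate}
\item $\rho_t\to0$, $\sum_t\rho_t=\infty$ and $\sum_t\rho_t^2<\infty$;
\item $\gamma_t/\rho_t\to0$;
\item $\sum_t\gamma_t=\infty$.
\end{enumerate}
\end{assumption}

Items 1) and 2) are Assumption 1 of \cite{SPVBI}. Item 3) is tacit there
and cannot be omitted, as Section~\ref{sec:need} shows.

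\subsection{Convergence Analysis}

Define the gradient error \emph{before} iteration $t$ draws its samples,
and a residual $R_t\ge0$, by
\[
\be^t=\bff^{t-1}-\nabla L(\bz^t),\qquad
R_t^2=\|\bd^t\|^2+\|\be^t\|^2+\rho_t^2.
\]
The following lemma is the only probabilistic step.

\begin{lem}[Summable residuals]\label{lem:sum}
If $\bz^0\in\cZ$ and items 1) and 2) of Assumption~\ref{asm} hold, then
$\sum_t\gamma_tR_t^2<\infty$ almost surely.
\end{lem}

Appendix~\ref{app:sum} proves the lemma. The theorem then follows on each
sample path separately.

\begin{thm}[Convergence of SPVBI]\label{thm:main}
Let Assumption~\ref{asm} hold, and run SPVBI from any feasible, possibly
random, point $\bz^0$. With probability one, $\Phi(\bz^t)\to0$ and all
limit points of $\{\bz^t\}$ are stationary for $\mathcal{P}$.
\end{thm}

The proof is in Appendix~\ref{app:main}.

\begin{rem}
Item 2) is used only to ensure that $\rho_t\ge\kappa\gamma_t$ for all
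large $t$, where
\begin{equation}
\kappa=\mu+(1+\ell)^2/(4\mu).\label{eq:kappa}
\end{equation}
The theorem therefore also holds for step sizes of the same order that
satisfy this inequality. Neither sequence needs to be monotone.
\end{rem}

\section{Step-Size Analysis and Comparison of Proofs}

\subsection{Necessity of the Divergence Condition}\label{sec:need}

Item 3) is an explicit requirement in \cite{Yang} and in \cite{SSCA},
whose analysis is invoked in \cite{SPVBI}. It holds for the power laws
$\gamma_t\asymp t^{-\kappa_2}$, $\kappa_2\le1$, recommended in
\cite{SPVBI}, and for the schedule $5/(15+t)$ simulated there. Without it
the algorithm can stall, on every instance in which the weights are free
to move.

\begin{prop}[Stalling]\label{prop:stall}
Let $N_p\ge2$ and $N_p\epsilon<1$. There are a feasible $\bz^0$ and
decreasing step sizes satisfying items 1) and 2) of Assumption~\ref{asm}
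for which, on every sample path, $\bz^t$ converges to a nonstationary
point.
\end{prop}

The construction is in Appendix~\ref{app:stall}. It plays no part in the
proof of Theorem~\ref{thm:main}.

\subsection{Comparison With Earlier Proofs}

The proof in \cite{SPVBI} checks five conditions of an external tracking
lemma, extracts limiting surrogates by the Arzel\`a--Ascoli theorem, and
refers to the proof of \cite[Theorem 1]{SSCA} to show that a limit point
minimizes them. That proof in turn needs separate arguments for the lower
and upper limits of $\|\bd^t\|$. Two observations remove these steps.

First, \cite{SPVBI} bounds the change of the true gradient in one
iteration by $\cO(\gamma_t)$. As in other potential arguments, we keep the
sharper bound $\ell\gamma_t\|\bd^t\|$, so that the decrease of $L$ pays
for this change. Tracking and descent become one inequality between
expectations.

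Second, the shortest way we know to finish from such an inequality with
existing results is to apply a general convergence theorem, such as
\cite[Theorem 2.1]{LM}. This moves the work into that theorem, whose proof
builds two interlaced sequences of crossing times and derives a
contradiction. The recent analysis in \cite{LT}, for a different
algorithm, passes from expectations to paths as we do, and then also
calls on a separate lemma about sequences. We need no such result. The
gap is $\cO(R_t)$ and its increment is $\cO(\gamma_tR_t)$, so the increment
of its square is $\cO(\gamma_tR_t^2)$, which Lemma~\ref{lem:sum} has
already summed.

\section{Conclusions}

The convergence theorem for SPVBI follows from one telescoping inequality
and the convergence of an absolutely summable series. The particle
structure enters only through smoothness and the identity
\eqref{eq:mean}, and the order of the block updates affects only a
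summable error term. The argument also shows that the step sizes of the
iterates must have a divergent sum, and that the separation of the two
time scales can be relaxed to a fixed ratio.

\appendix

\subsection{Proof of Lemma \ref{lem:sum}}\label{app:sum}

By convexity the iterates stay in $\cZ$, so $\bd^t$ and $\bG^t$ are
$\cO(1)$. For all but finitely many $t$ we have $\rho_t\le1$, and then
$\bff^t$ is a convex combination of $\bff^{t-1}$ and $\bG^t$. Hence
$\bff^t$ and $\be^t$ are $\cO(1)$ too. Item 2) gives
$\gamma_t=\cO(\rho_t)$, and \eqref{eq:rec} gives
\begin{equation}
\nabla L(\bz^t)=\bff^t-\be^t+\cO(\rho_t).\label{eq:split}
\end{equation}
Let $\mathcal{F}_t$ be generated by $\bz^0$ and the samples drawn before
iteration $t$. Both $\bz^t$ and $\be^t$ are $\mathcal{F}_t$-measurable.

\emph{Sampling bias.} We claim that
\begin{equation}
\E[\bG^t\mid\mathcal{F}_t]=\nabla L(\bz^t)+\cO(\gamma_t).\label{eq:bias}
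\end{equation}
Replacing $\bx_j^{t+1}$ by $\bx_j^t$ in \eqref{eq:Gy} changes
$\bG_{\by_j}^t$ by $\cO(\gamma_t)$, whatever the samples are. After this
replacement, by \eqref{eq:mean}, the pair \eqref{eq:Gx}--\eqref{eq:Gy} has
conditional mean $\nabla_{\bz_j}L(\bz^{t,j})$ given everything that
precedes its mini-batch. Since $\bz^{t,j}-\bz^t=\cO(\gamma_t)$, this mean
is $\nabla_{\bz_j}L(\bz^t)+\cO(\gamma_t)$. Conditioning on
$\mathcal{F}_t$ proves \eqref{eq:bias}.

\emph{Change of the objective.} Taking $\bw=\bz^t$ in \eqref{eq:vi} gives
$\langle\bff^t,\bd^t\rangle\le-2\mu\|\bd^t\|^2$. By Taylor's formula and
\eqref{eq:split},
\begin{align}
&L(\bz^{t+1})-L(\bz^t)
=\gamma_t\langle\nabla L(\bz^t),\bd^t\rangle+\cO(\gamma_t^2)\nonumber\\
&\quad\le-2\mu\gamma_t\|\bd^t\|^2+\gamma_t\|\bd^t\|\|\be^t\|
+\cO(\rho_t^2).\label{eq:dL}
\end{align}

\emph{Change of the error.} By \eqref{eq:rec},
\begin{align*}
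\be^{t+1}-\be^t={}&-\rho_t\be^t+\rho_t\big(\bG^t-\nabla L(\bz^t)\big)\\
&+\big(\nabla L(\bz^t)-\nabla L(\bz^{t+1})\big).
\end{align*}
The last term has norm at most $\ell\gamma_t\|\bd^t\|$, and the whole
right side is $\cO(\rho_t)$. Expanding the square yields
\begin{align}
&\tfrac12\|\be^{t+1}\|^2-\tfrac12\|\be^t\|^2
\le-\rho_t\|\be^t\|^2+\ell\gamma_t\|\bd^t\|\|\be^t\|\nonumber\\
&\qquad\qquad+\rho_t\langle\be^t,\bG^t-\nabla L(\bz^t)\rangle
+\cO(\rho_t^2).\label{eq:de}
\end{align}
As $\be^t$ is bounded and $\mathcal{F}_t$-measurable, \eqref{eq:bias}
shows that the term containing $\bG^t$ has expectation
$\cO(\rho_t\gamma_t)=\cO(\rho_t^2)$.

\emph{Telescoping.} The numbers
$V_t=\E[L(\bz^t)+\frac12\|\be^t\|^2]$ are bounded. Add \eqref{eq:dL} and
\eqref{eq:de}, take expectations, and use
\[
(1+\ell)\|\bd^t\|\|\be^t\|\le\mu\|\bd^t\|^2
+\frac{(1+\ell)^2}{4\mu}\|\be^t\|^2.
\]
For all large $t$ we have $\rho_t\ge\kappa\gamma_t$, with $\kappa$ as in
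\eqref{eq:kappa}, and so
\begin{align*}
V_{t+1}-V_t&\le-\mu\gamma_t\E\big[\|\bd^t\|^2+\|\be^t\|^2\big]
+\cO(\rho_t^2)\\
&=-\mu\gamma_t\E[R_t^2]+\cO(\rho_t^2).
\end{align*}
Since $\sum_t\rho_t^2<\infty$, summing over $t$ gives
$\sum_t\gamma_t\E[R_t^2]<\infty$. By monotone convergence,
$\sum_t\gamma_tR_t^2$ has finite mean, so it is finite almost surely.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $\Phi_t=\Phi(\bz^t)$. Rearranging \eqref{eq:vi} gives, uniformly in
$\bw\in\cZ$,
\begin{align*}
\langle\bff^t,\bz^t-\bw\rangle
&\le\langle2\bGam\bd^t,\bw-\bz^t-\bd^t\rangle
-\langle\bff^t,\bd^t\rangle\\
&=\cO(\|\bd^t\|).
\end{align*}
Together with \eqref{eq:gap} and \eqref{eq:split}, this shows that
$\Phi_t=\cO(R_t)$. Since $\Phi$ is Lipschitz and
$\|\bz^{t+1}-\bz^t\|\le\gamma_tR_t$, we also have
$\Phi_{t+1}-\Phi_t=\cO(\gamma_tR_t)$. As $\gamma_t\le1$,
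\begin{align*}
\Phi_{t+1}^2-\Phi_t^2
&=2\Phi_t(\Phi_{t+1}-\Phi_t)+(\Phi_{t+1}-\Phi_t)^2\\
&=\cO(\gamma_tR_t^2).
\end{align*}
Lemma~\ref{lem:sum} now gives, almost surely, both
\[
\sum_t\big|\Phi_{t+1}^2-\Phi_t^2\big|<\infty
\quad\text{and}\quad\sum_t\gamma_t\Phi_t^2<\infty.
\]
By the first bound, $\Phi_t^2$ converges. By the second and
$\sum_t\gamma_t=\infty$, its limit is zero. By continuity, $\Phi$ vanishes
at every limit point of $\{\bz^t\}$, so every limit point is stationary.
\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:stall}}\label{app:stall}

Fix feasible values of all blocks except $\by_1$. As a function of
$\by_1$, the objective is $\sum_py_{1,p}\ln y_{1,p}$ plus an affine
function. It is strictly convex, so at most one $\by_1$ gives a stationary
point. Since $\mathcal{Y}$ has more than one point, there is a
$\bz^0\in\cZ$ with $\Phi(\bz^0)>0$. Choose $a>0$ such that $\Phi(\bz)>0$
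whenever $\bz\in\cZ$ and $\|\bz-\bz^0\|\le a$, and set
\[
\rho_t=\frac1{t+1},\quad\gamma_t=\frac{c}{(t+1)^2},\quad
c=\min\Big\{1,\frac{a}{2D}\Big\}.
\]
Items 1) and 2) hold. On every path,
$\sum_t\|\bz^{t+1}-\bz^t\|\le D\sum_t\gamma_t\le a$. Thus $\bz^t$
converges to a point within distance $a$ of $\bz^0$, where $\Phi$ is
positive.\hfill$\blacksquare$

\end{document}
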